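\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lm}{Lemma}[section]
\newtheorem{ob}{Observation}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\begin{document}
\title{A density proof of the degeneracy bound\\ on the trace function of a hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shahrokhi proved that a finite hypergraph has at most $\delta^*(k-j)+T_j$ nonempty traces on a set $S$ of $k$ vertices, for $0\le j\le k$. Here $\delta^*$ is the pseudo degeneracy of the restriction to $S$, and $T_j$ is the largest number of nonempty traces on $j$ vertices. We prove this bound by choosing one extremal subset and subtracting two edge counts. The proof uses no vertex ordering, induction, summation or auxiliary theorem. We also observe that the reduced degeneracy in Shahrokhi's bounds always equals the degeneracy, and we recall how the applications to VC dimension and domination follow.
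\end{abstract}

\section{Introduction and Summary}

Counting the ways in which the edges of a hypergraph can meet a set of vertices is a basic problem in combinatorics and learning theory. Throughout, $H=(V,E)$ is a finite hypergraph without multiple edges, and the notation follows \cite{S20}. The {\it traces} of $H$ on $S\subseteq V$ are the sets $e\cap S$ with $e\in E$. The {\it restriction} $H[S]$ has vertex set $S$, and its edges are the distinct nonempty traces on $S$. (Leaving out the empty trace changes no degree.) Deleting edges from a restriction gives a {\it subhypergraph}. For $U\subseteq V$, the {\it pseudo induced subhypergraph} $H\langle U\rangle$ has vertex set $U$ and consists of the edges of $H$ that lie inside $U$.

Write $d_H(x)$ for the number of edges containing $x$, and $\delta(H)$ for the minimum degree. The {\it degeneracy}, {\it pseudo degeneracy} and {\it reduced degeneracy} of $H$ are, respectively,
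\[
\hat\delta(H)=\max_U\delta(H[U]),\qquad
\delta^*(H)=\max_U\delta(H\langle U\rangle),\qquad
\check\delta(H)=\max_U\delta^*(H[U]).
\]
The maxima are over nonempty $U\subseteq V$, and are $0$ if $V=\emptyset$. In \cite{S20} it is noted that $\check\delta\le\hat\delta$. In fact the two parameters coincide.

\begin{ob}\label{ob}
Every subhypergraph $J$ of $H$ satisfies $\delta^*(J)\le\hat\delta(H)$. Moreover, $\check\delta(H)=\hat\delta(H)$.
\end{ob}
\begin{proof}
Each edge of $J\langle U\rangle$ is an edge of $H[U]$, so $\delta(J\langle U\rangle)\le\delta(H[U])$. This gives the first claim, and hence $\check\delta(H)\le\hat\delta(H)$. The reverse inequality follows from $\delta(H[U])\le\delta^*(H[U])$.
\end{proof}

For $0\le k\le|V|$, the {\it trace function} $T[H,k]$ is the largest number of edges of $H[S]$ over all $S$ with $|S|=k$. In particular, $T[H,0]=0$ and $T[H,k]\le 2^k-1$. The Sauer--Shelah Lemma \cite{Sa,Sh} bounds $T[H,k]$ in terms of the VC dimension, and Bazgan, Foucaud and Sikora \cite{BFS} bound it in terms of the maximum degree. Shahrokhi \cite{S19} showed that $T[H,k]\le k\hat\delta(H)$. The main result of his later paper \cite[Lemma 2.1]{S20} refines this to
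\[
T[H,k]\le\delta^*(H[S])\,(k-j)+T[H,j]\qquad(0\le j\le k),
\]
where $S$ is a $k$-set attaining $T[H,k]$. Our purpose is to give a simpler proof of this result, which is Lemma \ref{main} below.

The proofs in \cite{S19,S20}, the only ones we know of, are already elementary, so the gain is one of structure. They follow the elimination method familiar from degenerate graphs \cite{LW}. One repeatedly deletes a vertex of minimum degree, obtaining $k$ nested hypergraphs. One then partitions the edges by the step at which they disappear, bounds each part, and sums. In \cite{S20} the parts are bounded by reference to a theorem on the greedy computation of $\delta^*$, although only its easy half is needed.

We replace this process by a single choice. Plot the number of edges of $H[S]$ inside $U$ against $|U|$, for all $U\subseteq S$ with $|U|\ge j$. Take the line of least slope through $(j,T[H,j])$ that has no plotted point above it. A set of size greater than $j$ on this line has all its degrees at least the slope, and this is the lemma.

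For graphs and $j=0$, this is the folklore fact that the minimum degree of a densest subgraph is at least its ratio of edges to vertices; it is used, for example, by Khuller and Saha \cite{KS}. Shifted ratios are also classical, as in Nash-Williams' formula for arboricity \cite{NW}. What we add is the shift by $(j,T[H,j])$, which makes that one fact yield the whole bound.

\subsection{Connections to VC dimension}
A set is {\it shattered} if each of its subsets, including the empty one, is a trace on it. The {\it VC dimension} $vc(H)$ is the largest size of a shattered set. When $vc(H)\ge1$, the case $k=j+1$ of the lemma gives the bound $vc(H)\le\log_2\hat\delta(H)+1$ of \cite{S19,S20}.

\subsection{Connections to domination theory}
A set $S\subseteq V$ is a {\it distinguishing transversal} \cite{HY} if the edges of $H$ have nonempty and pairwise different traces on $S$. When such sets exist, $dt(H)$ denotes their least size.

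For a graph $G$, the open and closed neighborhoods of $x$ are written $N(x)$ and $N[x]$. A vertex set $S$ is
\begin{itemize}
\item {\it locating dominating} if the sets $N(x)\cap S$, for $x\notin S$, are nonempty and pairwise different;
\item an {\it identifying code} if the same holds for the sets $N[x]\cap S$, for all vertices $x$;
\item {\it open locating dominating} if the same holds for the sets $N(x)\cap S$, for all vertices $x$.
\end{itemize}
The least sizes of such sets, when they exist, are $\gamma^{LD}(G)$, $\gamma^{ID}(G)$ and $\gamma^{OLD}(G)$. Each of these sets carries many traces, so an upper bound on the trace function forces it to be large.

\medskip
Section 2 proves the main lemma and the bound on $dt(H)$. Sections 3 and 4 derive the bounds on VC dimension and domination. These applications are Shahrokhi's; we do not revisit his algorithms or his estimates for trees.

\section{Main lemma}

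\begin{lm}[Shahrokhi \cite{S20}]\label{main}
Let $H=(V,E)$, let $S\subseteq V$ with $|S|=k$, and let $I=H[S]=(S,F)$. For all integers $j,l\ge0$ with $k=l+j$,
\begin{equation}\label{local}
|F|\le\delta^*(I)\,l+T[H,j].
\end{equation}
Consequently, if $S$ attains $T[H,k]$, then
\begin{align}
T[H,k]&\le\delta^*(I)\,l+T[H,j]\le\check\delta(H)\,l+T[H,j],\label{two}\\
T[H,k]&\le\delta^*(I)\,k\le\check\delta(H)\,k.\label{lin}
\end{align}
\end{lm}

\begin{proof}
The case $l=0$ is the definition of $T$, so let $l\ge1$. Put $t=T[H,j]$, and let $m(U)$ count the members of $F$ inside $U$. These are traces of $H$ on $U$, so $m(U)\le t$ when $|U|=j$. Thus, if $\lambda$ is the largest value of $(m(U)-t)/(|U|-j)$ over $U\subseteq S$ with $|U|>j$, then
\begin{equation}\label{line}
m(U)\le t+\lambda(|U|-j)\qquad\text{for all $U\subseteq S$ with $|U|\ge j$,}
\end{equation}
with equality for some set $W$ with $|W|>j$. For every $x\in W$, subtracting (\ref{line}) for $W-\{x\}$ from this equality gives
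\[
d_{I\langle W\rangle}(x)=m(W)-m(W-\{x\})\ge\lambda .
\]
Hence $\lambda\le\delta^*(I)$, and (\ref{line}) for $U=S$ gives (\ref{local}).

If $|F|=T[H,k]$, we obtain (\ref{two}), since $\delta^*(I)\le\check\delta(H)$ by definition. Its case $j=0$ is (\ref{lin}).
\end{proof}

\begin{rem}
The statement in \cite{S20} also records the intermediate counts of the elimination proof. We did not need them, but they are immediate. For any ordering $x_1,\dots,x_k$ of $S$, put $S_i=\{x_i,\dots,x_k\}$, $S_{k+1}=\emptyset$ and $I_i=I\langle S_i\rangle=(S_i,F_i)$. Exactly $d_{I_i}(x_i)=m(S_i)-m(S_{i+1})$ edges of $I_i$ contain $x_i$. Since $m(\emptyset)=0$ and $|S_{l+1}|=j$, telescoping gives
\[
|F|=\sum_{i=1}^k d_{I_i}(x_i)=\sum_{i=1}^l d_{I_i}(x_i)+|F_{l+1}|\le\sum_{i=1}^l d_{I_i}(x_i)+T[H,j].
\]
\end{rem}

\begin{rem}
Lemma \ref{main} makes explicit two points that the proof in \cite{S20} uses tacitly. Both are necessary.

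First, $S$ must attain $T[H,k]$ when $T[H,k]$ replaces $|F|$. For $V=\{a,b\}$, $E=\{\{a\}\}$ and $S=\{b\}$, we have $T[H,1]=1$ but $\delta^*(I)=0$.

Second, the bounds $\delta^*(I)\,l+T[H,j]$ and $\delta^*(I)\,k$ are printed there in one chain, but they are separate bounds on $T[H,k]$, the second being the case $j=0$ of the first. For $S=V=\{a,b,c\}$ and $E=\{\{a\},\{b\},\{a,b,c\}\}$, we have $\delta^*(I)=1$ and $T[H,2]=3$. With $j=2$ the first bound is $4$ and the second is $3$.
\end{rem}

By Observation \ref{ob}, nothing is lost by writing $\hat\delta$ for $\check\delta$ from now on. Note that $\hat\delta(H)\ge1$ whenever $H$ has a nonempty edge, as one sees by restricting to a vertex of that edge.

\begin{theorem}[\cite{S20}]\label{dt}
Let $H=(V,E)$ have at least one edge and no empty edge. For every integer $0\le j\le dt(H)$,
\[
dt(H)\ge\frac{|E|-T[H,j]}{\hat\delta(H)}+j\ge\frac{|E|-2^j+1}{\hat\delta(H)}+j.
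\]
\end{theorem}
\begin{proof}
The set $V$ is a distinguishing transversal, so $dt(H)$ is defined. A smallest one carries $|E|$ nonempty traces, so (\ref{local}) gives $|E|\le\hat\delta(H)(dt(H)-j)+T[H,j]$. Rearrange, and use $T[H,j]\le2^j-1$.
\end{proof}

\section{Applications to VC dimension}

\begin{theorem}[\cite{S19,S20}]
If $vc(H)\ge1$, then $vc(H)\le\log_2\hat\delta(H)+1$.
\end{theorem}
\begin{proof}
Let $d=vc(H)$. Then $T[H,d]=2^d-1$ and $T[H,d-1]=2^{d-1}-1$. So (\ref{two}) with $k=d$ and $l=1$ gives $2^{d-1}\le\hat\delta(H)$.
\end{proof}

\begin{rem}
One can also bypass the lemma here, as in \cite[Remark 2.1]{S19}: in the restriction to a shattered $d$-set, every degree equals $2^{d-1}$.
\end{rem}

\section{Applications to domination theory}

\begin{theorem}[cf.\ {\cite[Theorem 4.1]{S20}}]
Let $G$ be a graph on $n\ge1$ vertices. Let $H$ and $H^o$ be the hypergraphs on $V(G)$ whose edges are the distinct closed and open neighborhoods, respectively. Put $D=\min\{\hat\delta(H),\hat\delta(H^o)\}$ and $t_j=\min\{T[H,j],T[H^o,j]\}$.
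\begin{enumerate}[(i)]
\item If $0\le j\le\gamma^{LD}(G)$, then
\[
\gamma^{LD}(G)\ge\frac{n+Dj-t_j}{D+1}.
\]
\item If $G$ has an identifying code and $0\le j\le\gamma^{ID}(G)$, then
\[
\gamma^{ID}(G)\ge\frac{n-T[H,j]}{\hat\delta(H)}+j.
\]
\item If $G$ has an open locating dominating set and $0\le j\le\gamma^{OLD}(G)$, then
\[
\gamma^{OLD}(G)\ge\frac{n-T[H^o,j]}{\hat\delta(H^o)}+j.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
For (i), take a smallest locating dominating set $S$. Let $J$ be the hypergraph on $S$ whose edges are the $n-|S|$ distinct nonempty sets $N(x)\cap S=N[x]\cap S$ with $x\notin S$. It is a subhypergraph of both $H$ and $H^o$. Hence $T[J,j]\le t_j$, and $\delta^*(J)\le D$ by Observation \ref{ob}. Applying (\ref{local}) to $J$ and its whole vertex set gives $n-|S|\le D(|S|-j)+t_j$, which is (i).

Under the hypothesis of (ii), $H$ has $n$ edges, none of them empty, and $dt(H)=\gamma^{ID}(G)$. Under the hypothesis of (iii), the same is true of $H^o$, with $dt(H^o)=\gamma^{OLD}(G)$. In both cases Theorem \ref{dt} applies.
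\end{proof}

\begin{rem}
Identifying codes and open locating dominating sets are locating dominating. So for $0\le j\le\gamma^{LD}(G)$, the bound in (i) also holds for $\gamma^{ID}(G)$ and $\gamma^{OLD}(G)$ when these are defined. Part (iii) is printed in \cite{S20} with $T[H,j]$; the proof there, like the one here, gives $T[H^o,j]$.
\end{rem}

\end{document}
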